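# Sharp Comparisons Between the Two Theta Relaxations with Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lovász theta function is the optimal value of two different semidefinite programs (SDPs), one due to Lovász and one due to Grötschel *et al.* Galli and Letchford showed that, once the same homogeneous cutting planes are added to both, the first can give a weaker bound than the second. We determine how much weaker it can be. Call a collection of cutting planes *hereditary* if a matrix that satisfies it still does so when a row and the matching column are set to zero. For every hereditary collection, the first bound is at most 4/3 times the second, also in the weighted case. The proof is an explicit mapping between feasible solutions that preserves the cutting planes. The constant 4/3 is best possible, even for graphs with stability number two. If we assume only that the collection contains the non-negativity inequalities, then, in the unweighted case, the first bound is at most four times the square of the second. The constant four is also best possible. Without either assumption, the first bound is not bounded by any function of the second.

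**Keywords:** stable set problem; semidefinite programming; Lovász theta function; cutting planes

## 1 Introduction

Let $G=(V,E)$ be an undirected graph. A set of nodes is *stable* if no two of its members are adjacent, and it is a *clique* if every two are. The size of a largest stable set is the *stability number* $\alpha(G)$. Since computing $\alpha(G)$ is $\mathcal{NP}$-hard, there is much interest in tractable upper bounds. The best known is the *theta function* $\vartheta(G)$ of Lovász [12].

One can obtain $\vartheta(G)$ from an SDP with a matrix variable of unit trace [12], or from a slightly larger SDP with a bordered matrix variable [9]. Following Galli and Letchford [7], we call these `SDP1` and `SDP2`. Theorems 1 and 3 of [7] map any solution of `SDP1` with positive profit to a solution of `SDP2` with no loss of profit. The same paper shows that the equivalence fails when cutting planes are added: the strengthened `SDP2` is always at least as good as the strengthened `SDP1`, and sometimes strictly better. This leaves open how much one can lose by working with the smaller SDP.

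In this paper, we give a mapping from `SDP1` to `SDP2` that preserves every hereditary collection of homogeneous cutting planes and retains at least three quarters of the profit. We show that no mapping can guarantee more. We also settle what happens when heredity is dropped. Writing $\vartheta_1$ and $\vartheta_2$ for the two strengthened bounds, the picture is as follows.

| Assumption on the homogeneous cutting planes | Best possible comparison | Reference |
|---|---|---|
| invariant under diagonal scaling | $\vartheta_1=\vartheta_2$ | known [4] |
| hereditary | $\vartheta_1\le\frac43\vartheta_2$ | Theorems 1 and 4 |
| include non-negativity | $\vartheta_1\le4\vartheta_2^2$ | Theorems 5 and 6 |
| none | $\vartheta_1$ unbounded while $\vartheta_2\le12$ | Proposition 2 |

Our mapping has a further useful property. If $G$ has no isolated nodes and the input satisfies the homogeneous triangle inequalities and non-negativity, then the output also satisfies the *inhomogeneous* triangle inequalities, which have no counterpart in `SDP1`. For such graphs, therefore, the bound of Dukanovic and Rendl [5] is at most 4/3 times that of Gruber and Rendl [10].

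Section 2 reviews the literature. Section 3 presents the mapping and its consequences, and Section 4 shows that the factor 4/3 is tight. Section 5 deals with variants that are not hereditary, including the one obtained by aggregating constraints. Section 6 concludes.

We write $n$ for $|V|$, $e$ for the all-ones vector, $J$ for $ee^T$, $A\bullet B$ for $\mathrm{Tr}(AB)$ and $t_+$ for $\max\{t,0\}$. For $S\subseteq V$, the incidence vector of $S$ is $\chi^S$, and $M[S]$ is the matrix obtained from $M$ by setting to zero all rows and columns indexed outside $S$. We say that $M$ *vanishes on $E$* if $M_{ij}=0$ for all $\{i,j\}\in E$.

Two standard facts will be used freely. A symmetric matrix is positive semidefinite (psd) if and only if it is the matrix of inner products of some vectors, called a *Gram representation*. Also, the matrix $\begin{pmatrix}1&x^T\\x&X\end{pmatrix}$ is psd if and only if $X-xx^T$ is psd.

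## 2 Literature Review

We recall the two SDPs, the cutting planes that have been added to them, and what is known about the resulting bounds.

### 2.1 The two SDPs

The problem `SDP1` is
$$\max\big\{J\bullet Z:\ \mathrm{Tr}(Z)=1,\ Z\text{ vanishes on }E,\ Z\text{ is psd}\big\},\tag{1}$$
and `SDP2` is
$$\max\Big\{e^Tx:\ x=\mathrm{diag}(X),\ X\text{ vanishes on }E,\ \begin{pmatrix}1&x^T\\x&X\end{pmatrix}\text{ is psd}\Big\}.\tag{2}$$
Both have optimal value $\vartheta(G)$. We refer to the objective value of a feasible solution as its *profit*. When the nodes have weights $w_i>0$, the objectives become $\sum_{i,j}\sqrt{w_iw_j}Z_{ij}$ and $w^Tx$, and the optimal values again agree [9].

### 2.2 Cutting planes

By a *cut* we mean a homogeneous inequality $C\bullet M\le0$, with $C$ symmetric, that is satisfied by $M=\chi^S(\chi^S)^T$ for every stable set $S$. A cut can be added to `SDP1` by taking $M=Z$, and to `SDP2` by taking $M=X$. The most widely used cuts are
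$$M_{ij}\ge0\qquad(\{i,j\}\notin E),\tag{3}$$
$$M_{i\ell}+M_{j\ell}\le M_{\ell\ell}\qquad(\{i,j\}\in E,\ \ell\ne i,j),\tag{4}$$
$$M_{i\ell}+M_{j\ell}\le M_{ij}+M_{\ell\ell}\qquad(\{i,j,\ell\}\text{ stable}).\tag{5}$$
Schrijver [14] added (3) to `SDP1`. Dukanovic and Rendl [5] added (3)–(5), and we denote their bound by $\vartheta^{DR}(G)$. Extending work of Lovász and Schrijver [13], Gruber and Rendl [10] strengthened `SDP2` with (3)–(5) and the inhomogeneous triangle inequalities
$$x_i+x_j+x_\ell\le1+X_{ij}+X_{i\ell}+X_{j\ell}\qquad(i,j,\ell\text{ distinct}).\tag{6}$$
We denote their bound by $\vartheta^{GR}(G)$.

The inequalities (4) are a special case of the *clique-variable* inequalities [8, 13]
$$\sum_{j\in Q}M_{ij}\le M_{ii}\qquad(Q\text{ a clique},\ i\notin Q).\tag{7}$$

For $I\subseteq V$, let $\mathcal C_I$ be the collection of all cuts that involve only entries $M_{ij}$ with $i,j\in I$. Let $\mathcal C_k$ be the union of the $\mathcal C_I$ with $|I|\le k$. By Farkas' lemma, $M$ satisfies $\mathcal C_I$ if and only if its principal submatrix on $I$ is a non-negative combination of matrices $\chi^S(\chi^S)^T$, with $S\subseteq I$ stable. These cuts form the homogeneous part of the *exact subgraph constraints* of Adams *et al.* [1]. Adding $\mathcal C_k$ to `SDP1` gives level $k$ of the *compressed exact subgraph hierarchy* of Gaar [6].

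For any collection $\mathcal C$ of cuts, we write $\vartheta_1(G,\mathcal C)$ and $\vartheta_2(G,\mathcal C)$ for the optimal values of `SDP1` and `SDP2` with $\mathcal C$ added.

### 2.3 Comparisons between the SDPs

Gruber and Rendl [10] showed that, if $(x,X)$ is feasible for `SDP2` with profit $\gamma>0$, then $X/\gamma$ is feasible for `SDP1` with profit at least $\gamma$. As noted in [7], this mapping preserves all cuts, so that
$$\alpha(G)\le\vartheta_2(G,\mathcal C)\le\vartheta_1(G,\mathcal C)\le\vartheta(G).\tag{8}$$
Gaar [6] proved a similar inequality for exact subgraph constraints, and reported instances on which the difference is significant.

In the other direction, let $Z$ be feasible for `SDP1` with profit $\gamma>0$. Put $r_i=(Ze)_i/(\gamma Z_{ii})$, with $r_i=0$ if $Z_{ii}=0$. Completing a result of Yildirim and Fan-Orzechowski [15], Galli and Letchford [7] showed that
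$$X_{ij}=\gamma\,r_ir_j\,Z_{ij}\tag{9}$$
defines a solution of `SDP2` with profit at least $\gamma$. This mapping preserves (3), but not cuts in general. For the 5-cycle and one cut of type (4), they found $\vartheta_1\approx2.224$ and $\vartheta_2\approx2.172$.

De Carli Silva and Tunçel [4] proved that the two formulations remain equivalent over closed convex cones of psd matrices that contain the non-negative diagonal matrices and are invariant under $M\mapsto DMD$, for all non-negative diagonal $D$. They also showed that a polyhedral cone with this invariance is defined by sign conditions on individual entries. Their theorem thus does not cover (4), (5) or (7) in general. We know of no published bound on the ratio $\vartheta_1/\vartheta_2$ for these families that is independent of the graph.

## 3 Hereditary Cutting Planes

In Subsection 3.1, we define hereditary collections and give examples. The new mapping is presented in Subsection 3.2 and extended to the weighted case in Subsection 3.3. The inequalities (6) are treated in Subsection 3.4.

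### 3.1 Hereditary collections

Given a collection $\mathcal C$ of cuts, let $K(\mathcal C)$ be the convex cone of psd matrices that vanish on $E$ and satisfy $\mathcal C$.

**Definition 1** *The collection $\mathcal C$ is* hereditary *if $M[S]\in K(\mathcal C)$ for all $M\in K(\mathcal C)$ and all $S\subseteq V$.*

In other words, we ask for invariance under $M\mapsto DMD$ only when $D$ is a binary diagonal matrix. The condition is mild. Subsets of stable sets are stable, so if $C\bullet M\le0$ is a cut, then so is $C[S]\bullet M\le0$. Since $C\bullet M[S]=C[S]\bullet M$, any collection becomes hereditary when these cuts are added to it.

**Proposition 1** *The following collections are hereditary:*

*(a) the inequalities (3), together with any set of inequalities of type (7);*

*(b) any union of collections $\mathcal C_I$, and in particular $\mathcal C_k$;*

*(c) the inequalities (3)–(5), provided that $G$ has no isolated nodes. In this case they define the cone $K(\mathcal C_3)$.*

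**Proof.** For (a), passing from $M$ to $M[S]$ either makes both sides of (7) zero or removes some non-negative terms from the left. Part (b) follows from the remark above.

For (c), we may assume that $n\ge3$. The inequalities (3)–(5) belong to $\mathcal C_3$. Conversely, let $M$ be psd, vanish on $E$ and satisfy (3)–(5). Then $M_{i\ell}\le M_{\ell\ell}$ for all $i\ne\ell$. This is clear if $\{i,\ell\}\in E$, and otherwise it follows from (3) and (4), with $j$ any neighbour of $i$. Consequently, the inequality in (5) holds for all triples of distinct nodes, stable or not.

Now take three nodes, say $1,2,3$. For $\{i,j,\ell\}=\{1,2,3\}$, set
$$\mu_{123}=\min\{M_{12},M_{13},M_{23}\},\qquad\mu_{ij}=M_{ij}-\mu_{123},\qquad\mu_\ell=M_{\ell\ell}-M_{i\ell}-M_{j\ell}+\mu_{123}.$$
These numbers are non-negative, and the principal submatrix of $M$ on the three nodes is $\sum_S\mu_S\chi^S(\chi^S)^T$. As $M$ vanishes on $E$, only stable sets have $\mu_S>0$. Hence $M\in K(\mathcal C_3)$, and (b) applies. $\square$

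### 3.2 The mapping

The idea is to replace the product $r_ir_j$ in (9) with a minimum. The resulting matrix is then a non-negative combination of matrices $Z[S]$, where $S$ runs over the level sets of $r$. Decomposition along level sets is a standard device, familiar from proofs of Cheeger's inequality. What needs care is to keep the bordered matrix psd, and this is the purpose of the following lemma.

**Lemma 1** *Let $y_1,\ldots,y_n$ be a Gram representation of a psd matrix $Y$, and let $h$ be a unit vector in the same space. Define*
$$q_i=\Big(\frac{2h^Ty_i}{\|y_i\|^2}-1\Big)_+,\qquad X_{ij}=\tfrac34\min\{q_i,q_j\}\,Y_{ij},\qquad x_i=X_{ii},\tag{10}$$
*with $q_i=0$ if $y_i=0$. Then:*

*(i) the matrix $\begin{pmatrix}1&x^T\\x&X\end{pmatrix}$ is psd;*

*(ii) $X$ is a non-negative combination of matrices $Y[S]$;*

*(iii) $x_i\ge\frac34\big(2h^Ty_i-\|y_i\|^2\big)$ for all $i$.*

**Proof.** For (i), we construct a Gram representation from vector-valued functions on $[0,\infty)$, with inner product $\langle v,v'\rangle=\int_0^\infty v(t)^Tv'(t)\,dt$. Let
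$$v_0(t)=\frac{\sqrt3}{(1+t)^2}\,h,\qquad v_i(t)=\begin{cases}\frac{\sqrt3}2\,y_i&\text{if }t<q_i,\\0&\text{otherwise.}\end{cases}$$
First, $\langle v_0,v_0\rangle=\int_0^\infty3(1+t)^{-4}dt=1$. Second, $\langle v_i,v_j\rangle=\frac34\min\{q_i,q_j\}\,y_i^Ty_j=X_{ij}$ for all $i,j\in V$. Third,
$$\langle v_0,v_i\rangle=\frac32\,h^Ty_i\int_0^{q_i}\frac{dt}{(1+t)^2}=\frac32\,h^Ty_i\,\frac{q_i}{1+q_i}.$$
If $q_i=0$, this equals $0=x_i$. If $q_i>0$, then $h^Ty_i=(1+q_i)\|y_i\|^2/2$, and it equals $\frac34q_i\|y_i\|^2=x_i$.

For (ii), put $S_t=\{i:q_i>t\}$ and observe that $X=\frac34\int_0^\infty Y[S_t]\,dt$. The integrand is piecewise constant and is zero for large $t$.

Part (iii) is immediate from (10). $\square$

We can now state the main result.

**Theorem 1** *Let $\mathcal C$ be a hereditary collection of cuts. Let $Z^*$ be a feasible solution to `SDP1` that satisfies $\mathcal C$ and has profit $\gamma>0$. Set*
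$$q_i=\Big(\frac{2\sum_{j}Z^*_{ij}}{\gamma Z^*_{ii}}-1\Big)_+,\qquad X^*_{ij}=\frac{3\gamma}4\min\{q_i,q_j\}\,Z^*_{ij},\qquad x^*=\mathrm{diag}(X^*),$$
*with $q_i=0$ if $Z^*_{ii}=0$. Then $(x^*,X^*)$ is a feasible solution to `SDP2` that satisfies $\mathcal C$ and has profit at least $3\gamma/4$. In particular,*
$$\vartheta_2(G,\mathcal C)\le\vartheta_1(G,\mathcal C)\le\tfrac43\,\vartheta_2(G,\mathcal C).$$

**Proof.** Let $y_1,\ldots,y_n$ be a Gram representation of $Y=\gamma Z^*$, and let $h=\frac1\gamma\sum_jy_j$. Then $\|h\|^2=(J\bullet Z^*)/\gamma=1$ and $h^Ty_i=\sum_jZ^*_{ij}$. Thus $q$, $X^*$ and $x^*$ are given by (10).

By part (i) of Lemma 1, the bordered matrix is psd. By part (ii) and heredity, $X^*\in K(\mathcal C)$. By part (iii),
$$e^Tx^*\ge\tfrac34\big(2J\bullet Z^*-\gamma\,\mathrm{Tr}(Z^*)\big)=\tfrac34\gamma.$$
The last statement follows from (8) on taking $Z^*$ to be optimal. $\square$

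The mapping does not depend on $\mathcal C$, and it takes only $O(n^2)$ arithmetic operations. Here is a small illustration.

**Example 1:** Let $n=4$ and $E=\{\{1,3\},\{1,4\}\}$. The matrix
$$Z^*=\frac15\begin{pmatrix}1&1&0&0\\1&2&1&1\\0&1&1&1\\0&1&1&1\end{pmatrix}$$
satisfies every cut, since it comes from the stable sets $\{1,2\}$ and $\{2,3,4\}$. Its profit is $\gamma=13/5$. The mapping (9) gives $X_{12}=5/13$ and $X_{11}=4/13$, which violates the cut $M_{12}\le M_{11}$. Theorem 1 gives $q=(7,12,17,17)^T/13$ and
$$X^*=\frac3{100}\begin{pmatrix}7&7&0&0\\7&24&12&12\\0&12&17&17\\0&12&17&17\end{pmatrix}.$$
This matrix satisfies every cut, and its trace is $39/20=3\gamma/4$. $\square$

### 3.3 The weighted case

Let $W$ be the diagonal matrix of node weights. As explained in [7], a cut is added to the weighted `SDP1` by imposing it on $W^{-1/2}ZW^{-1/2}$, and the weighted `SDP2` is then again at least as strong. The loss in the other direction is bounded as before.

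**Theorem 2** *Let $\mathcal C$ be hereditary. Let $Z^*$ be feasible for the weighted `SDP1`, with profit $\gamma>0$, and suppose that $U=W^{-1/2}Z^*W^{-1/2}$ satisfies $\mathcal C$. Set*
$$q_i=\Big(\frac{2(Uw)_i}{\gamma U_{ii}}-1\Big)_+,\qquad X^*_{ij}=\frac{3\gamma}4\min\{q_i,q_j\}\,U_{ij},\qquad x^*=\mathrm{diag}(X^*),$$
*with $q_i=0$ if $U_{ii}=0$. Then $(x^*,X^*)$ is feasible for `SDP2`, satisfies $\mathcal C$, and has $w^Tx^*\ge3\gamma/4$.*

**Proof.** We have $w^TUw=\gamma$ and $\sum_iw_iU_{ii}=1$. Apply Lemma 1 with $Y=\gamma U$ and $h=\frac1\gamma\sum_jw_jy_j$. This is a unit vector with $h^Ty_i=(Uw)_i$. Feasibility follows as in Theorem 1, and
$$w^Tx^*\ge\tfrac34\sum_iw_i\big(2(Uw)_i-\gamma U_{ii}\big)=\tfrac34\gamma.\qquad\square$$

### 3.4 The inhomogeneous triangle inequalities

The inequalities (6) have no analogue in `SDP1` (see [7]). One might therefore expect them to increase the gap beyond 4/3. They do not.

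**Theorem 3** *Suppose that $G$ has no isolated nodes and that the matrix $Z^*$ in Theorem 1 satisfies (3)–(5). Then $(x^*,X^*)$ satisfies (3)–(6). In particular,*
$$\vartheta^{GR}(G)\le\vartheta^{DR}(G)\le\tfrac43\,\vartheta^{GR}(G).$$

**Proof.** By Proposition 1(c), Theorem 1 and (8), only (6) needs proof. Let $y_i$ and $h$ be as in the proof of Theorem 1. Take three nodes, and label them $1,2,3$ so that $q_1\ge q_2\ge q_3$.

If $q_i=0$, we replace $y_i$ with the zero vector, which does not change $X^*$. We then have $2h^Ty_i=(1+q_i)\|y_i\|^2$ for $i=1,2,3$. By heredity and the proof of Proposition 1(c), the Gram matrix of $y_1,y_2,y_3$ can be written as $\sum_S\mu_S\chi^S(\chi^S)^T$, with $\mu\ge0$ and $\emptyset\ne S\subseteq\{1,2,3\}$. Hence
$$x^*_1+x^*_2+x^*_3-X^*_{12}-X^*_{13}-X^*_{23}=\tfrac34\sum_S\mu_Sc_S,$$
where $c_S=\max_{i\in S}q_i$ for $|S|\le2$, and $c_{\{1,2,3\}}=q_1-q_3$.

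For any $t\in\mathbb R^3$, expanding $\|h-\frac34\sum_it_iy_i\|^2\ge0$ gives
$$1\ge\frac3{16}\sum_S\mu_S\Big[4\sum_{i\in S}t_i(1+q_i)-3\Big(\sum_{i\in S}t_i\Big)^2\Big].$$
So it is enough to choose $t$ such that each bracket is at least $4c_S$. With $\rho_i=4t_i-3t_i^2-4(1-t_i)q_i$, these conditions read
$$\rho_i\ge0\qquad(i=1,2,3),\tag{11}$$
$$\rho_i+\rho_j+4q_j\ge6t_it_j\qquad(i<j),\tag{12}$$
$$\rho_1+\rho_2+\rho_3+4q_2+8q_3\ge6(t_1t_2+t_1t_3+t_2t_3).\tag{13}$$

For $q\ge0$, let $\tau(q)$ be the unique $\tau\in[0,1)$ with $4q=4\tau+\tau^2/(1-\tau)$. The function $\tau$ is increasing, $\tau(1)=2/3$, and $t_i=\tau(q_i)$ makes $\rho_i$ zero. We take
$$t_1=1,\qquad t_2=\begin{cases}\tau(q_2)&\text{if }q_2\le1,\\\min\{1,(1+q_2)/3\}&\text{if }q_2>1,\end{cases}\qquad t_3=\tau(q_3).$$
Then $\rho_1=1$, $\rho_3=0$ and $4q_3\ge4t_3+t_3^2$. Put $\Delta=1+\rho_2+4q_2-6t_2$. We claim that
$$\rho_2\ge(3t_2-2)_+^2\qquad\text{and}\qquad\Delta\ge\tfrac12(3t_2-1)_+^2.\tag{14}$$
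If $q_2\le1$, then $t_2\le2/3$ and $\rho_2=0$, and
$$\Delta=t_2+\frac{(1-2t_2)^2}{1-t_2}\ge t_2\ge\tfrac12(3t_2-1)_+\ge\tfrac12(3t_2-1)_+^2.$$
If $q_2>1$, then either $q_2=3t_2-1$, or $t_2=1$ and $q_2\ge2$. In both cases $\rho_2=(3t_2-2)^2$ and $q_2\ge3t_2-1$, which gives $\Delta\ge(3t_2-1)^2$. This proves (14), and with it (11).

The slack in (12) is $\Delta\ge0$ for the pair $\{1,2\}$. For $\{1,3\}$, it is at least $(1-t_3)^2$. For $\{2,3\}$, it is at least $\rho_2-2(3t_2-2)t_3+t_3^2$. The slack in (13) is at least $\Delta-2(3t_2-1)t_3+2t_3^2$. Since $t_3\ge0$, the last two expressions are non-negative by (14). $\square$

## 4 Tightness of the Factor 4/3

Let $\mathcal Q_k$ consist of the inequalities (3) and the inequalities (7) with $|Q|\le k-1$. Then $\mathcal Q_k\subseteq\mathcal C_k$, and both collections are hereditary. We show that the factor 4/3 is approached even when `SDP1` receives the larger collection and `SDP2` only the smaller one.

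**Theorem 4** *For every $\epsilon>0$ and all sufficiently large $k$, there is a graph $G$ with $\alpha(G)=2$ and*
$$\vartheta_1(G,\mathcal C_k)\ge\big(\tfrac43-\epsilon\big)\,\vartheta_2(G,\mathcal Q_k).$$
*Hence $\vartheta_1(G,\mathcal C)\ge(\frac43-\epsilon)\,\vartheta_2(G,\mathcal C)$ whenever $\mathcal Q_k\subseteq\mathcal C\subseteq\mathcal C_k$, and the constant in Theorems 1 and 2 cannot be improved.*

Complements of triangle-free Cayley graphs are a known source of large theta values (Alon [2]). For such vertex-transitive graphs and symmetric families of cuts, however, the two SDPs agree. We therefore build an irregular graph, whose degrees are tuned to the mapping of Theorem 1. The ingredients come from the following lemma, a routine case of the random Cayley graph argument of Alon and Roichman [3].

**Lemma 2** *Fix a positive integer $c$. For all sufficiently large $N$, there are disjoint sets $T_1,\ldots,T_c\subset\mathbb F_2^N$, each of size $N^2$, such that:*

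*(i) their union contains neither the zero vector nor three vectors that sum to zero;*

*(ii) $\big|\sum_{\sigma\in T_r}(-1)^{\xi^T\sigma}\big|\le2N^{3/2}$ for all $r$ and all non-zero $\xi\in\mathbb F_2^N$.*

**Proof.** Draw $cN^2$ vectors independently and uniformly, and split them into $c$ groups of equal size. The probability that some one, two or three of the draws sum to zero is at most $3(cN^2)^32^{-N}$. By Hoeffding's inequality, (ii) fails for a given $r$ and $\xi$ with probability at most $2\exp(-2N)$. There are fewer than $c2^N$ such pairs, so the total failure probability tends to zero. $\square$

**Proof of Theorem 4.** We first construct the graph, and then bound the two SDPs in turn.

Fix an integer $L\ge2$, and put
$$c=((L-1)!)^2,\qquad\kappa=k-1,\qquad N=\lfloor\kappa^{3/5}\rfloor,\qquad\Lambda=cN^2/\kappa.$$
For fixed $L$, we have $\Lambda\to\infty$ and $N^{3/2}/\kappa\to0$ as $k\to\infty$. Take $k$ large enough that Lemma 2 applies and $\Lambda\ge1$. For $1\le s,t\le L-1$, let $T(s,t)$ be the union of the first $c/(st)$ of the sets $T_r$.

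Let $B$ be the disjoint union of sets $B_1,\ldots,B_{L-1}$ with $|B_s|=s^2(L-s)$. Let $V_s=B_s\times\mathbb F_2^N$, and let $V$ be the union of the $V_s$. Define a graph $H$ on $V$ by joining $(a,g)\in V_s$ to $(a',g')\in V_t$ when $g+g'\in T(s,t)$. Let $G$ be the complement of $H$.

By Lemma 2(i), $H$ has no loops or triangles, so $\alpha(G)=2$. In $H$, the number of neighbours in $V_t$ of a node in $V_s$ is
$$D_{st}=|B_t|\,\frac{cN^2}{st}=\kappa\Lambda\,\frac{t(L-t)}s.\tag{15}$$
As $t(L-t)\ge L-1\ge s$, we have $D_{st}\ge\kappa$.

*A solution to `SDP1`.* Let $A$ be the adjacency matrix of $H$. The characters of $\mathbb F_2^N$ bring $A$ into block-diagonal form, with one block of order $|B|$ for each $\xi\in\mathbb F_2^N$. For $a\in B_s$ and $a'\in B_t$, the $(a,a')$ entry of this block is $\sum_{\sigma\in T(s,t)}(-1)^{\xi^T\sigma}$.

For $\xi=0$, the entry is $cN^2/(st)$, so the block is psd. For $\xi\ne0$, all entries are at most $2cN^{3/2}$ in absolute value. Thus every eigenvalue of $A$ is at least $-2c|B|N^{3/2}$, which is at least $-\kappa$ for large $k$. With $\mathrm{Id}$ denoting the identity matrix, it follows that
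$$Z^*=\frac1n\Big(\mathrm{Id}+\frac1\kappa A\Big)$$
is feasible for `SDP1`.

Now let $|I|\le k$, and let $d_I(i)\le\kappa$ be the number of $H$-neighbours of $i$ in $I$. The principal submatrix of $nZ^*$ on $I$ is
$$\frac1\kappa\sum_{\{i,j\}\in E(H),\ i,j\in I}\chi^{\{i,j\}}(\chi^{\{i,j\}})^T+\sum_{i\in I}\Big(1-\frac{d_I(i)}\kappa\Big)\chi^{\{i\}}(\chi^{\{i\}})^T.$$
All of the sets appearing here are stable in $G$, so $Z^*$ satisfies $\mathcal C_k$.

The profit of $Z^*$ is one plus $1/\kappa$ times the average degree of $H$. We have $\sum_ss(L-s)=L(L^2-1)/6$ and $\sum_ss^2(L-s)=L^2(L^2-1)/12$. By (15), therefore,
$$\vartheta_1(G,\mathcal C_k)\ge1+\Lambda\,\frac{\big(\sum_ss(L-s)\big)^2}{\sum_ss^2(L-s)}=1+\frac{\Lambda(L^2-1)}3.\tag{16}$$

*A bound for `SDP2`.* Let $(x,X)$ be feasible for `SDP2` and satisfy $\mathcal Q_k$. Take $i\in V_s$. Since $H$ has no triangles, the $D_{st}$ neighbours of $i$ in $V_t$ form a clique of $G$. Average (7) over all subsets of size $\kappa$ of this clique. As $X_{ij}=0$ for all other $j\in V_t\setminus\{i\}$, we get
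$$\sum_{j\in V_t\setminus\{i\}}X_{ij}\le\frac{D_{st}}\kappa\,x_i=\Lambda\,\frac{t(L-t)}s\,x_i.\tag{17}$$

Define $u\in\mathbb R^n$ by $u_i=L/(L-s)$ for $i\in V_s$. In the sum $u^TXu$, we charge each pair of nodes in different classes to the node whose class has the larger index. By (17),
$$u^TXu\le\sum_s\sum_{i\in V_s}\Big(u_i^2+u_i\,\frac{\Lambda L}s\Big(s+2\sum_{t<s}t\Big)\Big)x_i=\sum_s\sum_{i\in V_s}\big(u_i^2+\Lambda Ls\,u_i\big)x_i.$$
For $i\in V_s$, we have $su_i=L(u_i-1)$ and $u_i^2\le L^2(u_i-1)$. Writing $P=(\Lambda+1)L^2$, and using the fact that $X-xx^T$ is psd, we obtain
$$(u^Tx)^2\le u^TXu\le P\,(u^Tx-e^Tx).$$
Hence $e^Tx\le u^Tx-(u^Tx)^2/P\le P/4$, that is,
$$\vartheta_2(G,\mathcal Q_k)\le\frac{(\Lambda+1)L^2}4.\tag{18}$$

From (16) and (18), the ratio of the two bounds is at least
$$\frac43\Big(1-\frac1{L^2}\Big)\frac\Lambda{\Lambda+1}.$$
It remains to choose $L$ large, and then $k$ large. $\square$

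We record a by-product of the proof for use in the next section.

**Corollary 1** *There are graphs $F$ with $\alpha(F)=2$ for which `SDP1` has an entrywise non-negative solution $Z_F$ with arbitrarily large profit $\Gamma$.*

## 5 Variants That Are Not Hereditary

We now drop the assumption of heredity. Subsection 5.1 concerns general collections of cuts, and Subsection 5.2 concerns the aggregation of the edge constraints.

### 5.1 General cutting planes

Provided that the non-negativity inequalities are present, a weaker comparison survives. It rests on a different mapping, which alters only the diagonal of $Z^*/2$.

**Theorem 5** *If $\mathcal C$ is any collection of cuts that includes (3), then*
$$\vartheta_1(G,\mathcal C)\le4\,\vartheta_2(G,\mathcal C)^2.$$

**Proof.** Let $Z^*$ be optimal for `SDP1` with $\mathcal C$ added. Let $\gamma$ be its profit, $d$ its diagonal, and $y_1,\ldots,y_n$ a Gram representation of it. Put $h=\sum_iy_i/\sqrt\gamma$. This is a unit vector, and $h^Ty_i\ge0$ for all $i$, because $Z^*$ is entrywise non-negative.

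First, we find a vector $g$ with $\|g\|\le1$ and $g^Ty_i\ge d_i$ for all $i$. Consider the function $\phi(\lambda)=2d^T\lambda-\lambda^TZ^*\lambda$, where $\lambda\ge0$ and $\lambda_i=0$ whenever $d_i=0$. By non-negativity,
$$\phi(\lambda)\le\sum_id_i(2\lambda_i-\lambda_i^2)\le\sum_id_i=1.$$
The first of these inequalities also shows that $\phi$ attains its maximum. At a maximiser, we have $(Z^*\lambda)_i\ge d_i$, with equality if $\lambda_i>0$. So $g=\sum_i\lambda_iy_i$ satisfies $g^Ty_i\ge d_i$ and $\|g\|^2=\phi(\lambda)\le1$. Note also that $g^Th\ge0$.

Next, choose $\beta\ge0$ such that $v_0=g/\sqrt2+\beta h$ is a unit vector. The component of $v_0$ orthogonal to $h$ has squared norm at most $1/2$, and $v_0^Th\ge0$. Hence $v_0^Th\ge1/\sqrt2$. Define
$$x^*_i=\frac{v_0^Ty_i}{\sqrt2},\qquad X^*=\frac12Z^*+\mathrm{Diag}\Big(x^*-\frac d2\Big).$$
Then $\mathrm{diag}(X^*)=x^*$ and $x^*_i\ge g^Ty_i/2\ge d_i/2$.

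The bordered matrix is the Gram matrix of $v_0,y_1/\sqrt2,\ldots,y_n/\sqrt2$ plus a non-negative diagonal matrix, so it is psd. Single nodes are stable sets, so non-negative diagonal matrices satisfy every cut, and therefore $X^*\in K(\mathcal C)$. Finally,
$$e^Tx^*=\sqrt{\gamma/2}\;v_0^Th\ge\sqrt\gamma/2.\qquad\square$$

Both the exponent and the constant are optimal.

**Theorem 6** *For every $\epsilon>0$, there are graphs $G$ and collections $\mathcal C$, each consisting of (3) and one further cut, for which $\vartheta_2(G,\mathcal C)$ is arbitrarily large and*
$$\vartheta_1(G,\mathcal C)\ge(4-\epsilon)\,\vartheta_2(G,\mathcal C)^2.$$

**Proof.** Let $\mu>0$, and take $F$, $Z_F$ and $\Gamma\ge\mu^2$ from Corollary 1. Form $G$ by adding to $F$ a node $z$ adjacent to all others. The further cut is
$$\sum_{i,j\in V(F)}M_{ij}\le2\sum_{i\in V(F)}M_{ii}+\mu M_{zz}.$$
It is valid because $\alpha(F)=2$.

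The block-diagonal matrix with blocks $\frac\mu{\Gamma+\mu}Z_F$ and $\frac\Gamma{\Gamma+\mu}$ is feasible for `SDP1` and satisfies $\mathcal C$. Hence
$$\vartheta_1(G,\mathcal C)\ge\frac{\mu\Gamma}{\Gamma+\mu}\ge\mu-1.$$

Now let $(x,X)$ be feasible for `SDP2` and satisfy $\mathcal C$. Let $v_0$ and $v_i$ ($i\in V$) be a Gram representation of the bordered matrix. Put $b=\sum_{i\in V(F)}v_i$ and $\eta=v_0^Tb=e^Tx-x_z$. Since $b$ is orthogonal to $v_z$, we have $\eta=(v_0-v_z)^Tb$. Moreover, $\|v_0-v_z\|^2=1-x_z$. The Cauchy–Schwarz inequality and the cut then give
$$\eta^2\le(1-x_z)\|b\|^2\le(1-x_z)(2\eta+\mu x_z)\le2\eta+\mu/4.$$
Thus $\eta\le2+\sqrt\mu/2$, and $\vartheta_2(G,\mathcal C)\le3+\sqrt\mu/2$. Now let $\mu\to\infty$. By Theorem 5, $\vartheta_2(G,\mathcal C)$ also tends to infinity. $\square$

Without non-negativity, no comparison is possible.

**Proposition 2** *There are graphs $G$ and collections $\mathcal C$, each consisting of a single cut, for which $\vartheta_2(G,\mathcal C)\le12$ and $\vartheta_1(G,\mathcal C)$ is arbitrarily large.*

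**Proof.** Take $F$, $Z_F$ and $\Gamma$ from Corollary 1, and let $G$ consist of two disjoint copies of $F$. Let $u_i$ be $1$ on the first copy and $2$ on the second. Every stable set $S$ has $u^T\chi^S\le6$ and $u^T\chi^S\le2|S|$. So $u^TMu\le12\,\mathrm{Tr}(M)$ is a cut.

In `SDP2`, this cut gives $(e^Tx)^2\le(u^Tx)^2\le u^TXu\le12\,e^Tx$. On the other hand, the matrix
$$Z^*=\frac15\begin{pmatrix}4Z_F&-2Z_F\\-2Z_F&Z_F\end{pmatrix}$$
is feasible for `SDP1`, has $u^TZ^*u=0$, and has profit $\Gamma/5$. $\square$

### 5.2 Aggregated constraints

Lieder *et al.* [11] weakened `SDP2` by replacing the edge constraints with the single equation $\sum_{\{i,j\}\in E}X_{ij}=0$. As in [7], we write $\vartheta^{LRJ}(G)$ for the resulting bound, and $\vartheta^{LRJ}_+(G)$ for the bound obtained by weakening `SDP1` in the same way. Galli and Letchford [7] proved that $\vartheta^{LRJ}_+(G)\ge\vartheta^{LRJ}(G)$, and gave a graph for which the ratio is about $1.19$.

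The aggregated equation is not preserved by $M\mapsto M[S]$, so Theorem 1 does not apply. In fact, the ratio can grow at least as fast as a constant times $\sqrt n$.

**Proposition 3** *For $p\ge2$, let $G$ consist of $p$ disjoint cliques of size $p$, together with a node $z$ adjacent to all others, so that $n=p^2+1$. Then*
$$\vartheta^{LRJ}(G)\le3p+1\qquad\text{and}\qquad\vartheta^{LRJ}_+(G)\ge3p^2/5.$$

**Proof.** Let $y\in\mathbb R^n$ have $y_z=-(p-1)/2$ and all other entries equal to $1$. Then $\sum_{\{i,j\}\in E}y_iy_j=0$, so $yy^T/\|y\|^2$ is feasible for the weakened `SDP1`. We have $e^Ty\ge7p^2/8$ and $\|y\|^2\le5p^2/4$, so its profit is at least $3p^2/5$.

Now take a solution of the weakened `SDP2`, with Gram vectors $v_0$ and $v_i$ ($i\in V$). Let $b_r$ be the sum of the $v_i$ over the $r$th clique, and put $b=\sum_rb_r$ and $\eta=v_0^Tb=e^Tx-x_z$. Since $\eta\le\|b\|$ and $\|v_z\|^2=x_z\le1$, we have
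$$0=2\sum_{\{i,j\}\in E}X_{ij}=\sum_r\|b_r\|^2-\eta+2v_z^Tb\ge\frac{\|b\|^2}p-3\|b\|.$$
Hence $\eta\le\|b\|\le3p$, and $e^Tx\le3p+1$. $\square$

## 6 Concluding Remarks

The equivalence of `SDP1` and `SDP2` breaks down when cutting planes are added, but for hereditary homogeneous cutting planes the damage is limited to a factor of 4/3, and this factor is sharp. Without heredity, the loss can be quadratic, or unbounded if non-negativity is also omitted. This suggests a simple rule for algorithms based on the smaller SDP: whenever a cut is added, one should also add the cuts obtained from it by deleting nodes. The bound is then within a factor of 4/3 of the one that the larger SDP gives with the same cuts.

Two questions remain. First, the graphs in Theorem 4 need cuts on many nodes, and we do not know the best constant for $\mathcal C_k$ when $k$ is fixed. In particular, we do not claim that Theorem 3 is tight. Second, Proposition 3 gives only a lower bound on the worst-case ratio under aggregation, and it would be interesting to find its true order of growth.
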